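# Finite State Approximations to Nondegenerate Stochastic Differential Games with Separated Controls: Error Bounds of Nearly Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A pursuer and an evader control the covariance, drift, capture rate and running cost of a diffusion on the torus. Their contributions add, the noise is uniformly nondegenerate, the capture rate is bounded below, and the data are $C^{1,1}$ in the state. Central differences of mesh $h$ turn this game into a finite state stochastic game. It is shown that the two values differ by $O(h^2\log^K(1/h))$ in $L^1$. The same bound holds uniformly under a further condition, which is satisfied whenever only one player affects the covariance, and in particular for control problems. The exponent 2 cannot be improved. The action sets are arbitrary compact sets, and no smoothness of the value or of the optimal strategies is assumed.

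## I. Introduction

Kushner and Chamberlain [1] gave conditions under which a finite state game of pursuit and evasion has a saddle point, and showed how to compute its value recursively. One of their motives was that difference schemes for diffusion games lead to games of this kind. The convergence of such schemes is now well understood [2], [3]. Much less is known about their error, which is the subject of this paper.

Let $U$ and $V$ be the disjoint compact action sets of the pursuer and the evader. Let $\mathcal E\subset\mathbb Z^d\setminus\{0\}$ be a finite set containing the unit vectors $e_i$, and write $\partial_e=e\cdot\operatorname{grad}$. An action $\alpha$ of either player contributes a running cost $k(x,\alpha)$ and a generator

$$\mathcal L^\alpha=\sum_{e\in\mathcal E}a_e(x,\alpha)\partial_e^2+\sum_i b_i(x,\alpha)\partial_i-c(x,\alpha),$$

where $c$ is a rate of capture. The controls are *separated*: the two contributions are added. The value $\bar C$ is the unique periodic viscosity solution [4] of

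$$\min_{u\in U}[\mathcal L^u\bar C+k(\cdot,u)]+\max_{v\in V}[\mathcal L^v\bar C+k(\cdot,v)]=0.\tag{1}$$

Let $1/h$ be an integer. Obtain $\mathcal L_h^\alpha$ by replacing $\partial_e^2f$ and $\partial_if$ by

$$\Delta_e^hf=\frac{f(\cdot+he)-2f+f(\cdot-he)}{h^2},\qquad \frac{f(\cdot+he_i)-f(\cdot-he_i)}{2h},$$

and let $C^h$ be the periodic solution of

$$\min_u[\mathcal L_h^uC^h+k(\cdot,u)]+\max_v[\mathcal L_h^vC^h+k(\cdot,v)]=0.\tag{2}$$

For small $h$, and for $\Delta t$ a small multiple of $h^2$, the matrix $I+\Delta t(\mathcal L_h^u+\mathcal L_h^v)$ is substochastic. Thus $C^h(x)$ is the value of a game of the type in [1], played on the grid through $x$.

Three conditions will be used.

**(B-1)** The functions $a_e,b_i,c,k$ are continuous and $\mathbb Z^d$-periodic in $x$. They are bounded in $C^{1,1}$ as functions of $x$, uniformly in $\alpha$.

**(B-2)** For some $\nu>0$, $c\ge\nu$ and $a_e\ge\nu$ for all $e\in\mathcal E$.

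**(B-3)** There is a $\beta\in(0,1)$ such that, for each $x$, some pair $u,v$ satisfies $\beta a_e(x,v)=(1-\beta)a_e(x,u)$ for all $e$.

With a suitable $\mathcal E$, bounded uniformly positive definite covariances can always be written as in (B-2), without loss of regularity (see [7, §2]).

The scheme has second order on smooth functions. But solutions need not be smooth: even with one player and two actions, the Hölder exponent of the Hessian can be arbitrarily small [10]. Does the error nevertheless have second order? Does the answer change when there are two players, so that (1) is neither convex nor concave?

Theorem 2 shows that (B-1) and (B-2) imply

$$\int_{[0,1]^d}|C^h-\bar C|\,dx\le Kh^2\log^K(1/h),$$

and that the same bound holds for $\sup|C^h-\bar C|$ if (B-3) holds too.

For general uniformly elliptic nonconvex equations, Caffarelli and Souganidis [5], Turanova [6] and Krylov [7] obtain an error $O(h^\eta)$ with an unspecified $\eta>0$. For control problems, Krylov obtains $O(h^{1/2})$ with degenerate Lipschitz data [8], and $O(h^{2/3})$ in the uniformly nondegenerate case [9]. Those papers cover situations that are not treated here, namely boundaries, rougher data, degenerate noise or controls that are not separated. Whether the uniform bound holds without (B-3) is left open.

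The proof starts from the fact that the maximum in (2) is, up to lower order terms, a submartingale under optimal play. Its drift measures the loss from using the action of one state at a neighbouring state. This is a finite state version of a computation for smooth solutions of "convex plus concave" equations, due to Collins [11]. From it, the expected total of the fourth differences of the value along optimal play is estimated, by means of the reverse Hölder inequality of Fabes and Stroock [13]. The games of mesh $2h$ and $h$ are then joined by a path of finite games, and the value is differentiated along the path, in the manner of Evans' adjoint method [12].

## II. The Approximating Games

First a class of finite games is defined, wide enough to contain the path just mentioned. Lemma 1 collects four estimates for the associated chains. Theorem 1 bounds the fourth differences of the value, and contains most of the work. Theorem 2 gives the error bounds. Corollaries 1 and 2 concern condition (B-3) and the recursive computation.

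Write $\Lambda=\log(1/h)$, and suppose that $h$ is small. The letter $K$, and the constants in $O(\cdot)$, depend only on $d,\mathcal E,\nu,\beta$ and the bounds in (B-1). If (B-3) is not assumed, take $\beta=1/2$. Put $\beta_\alpha=\beta$ for $\alpha\in U$, and $\beta_\alpha=1-\beta$ for $\alpha\in V$.

Let $1/(2h)$ be an integer, and let $\Omega$ be a translate of $h_1\mathbb Z\times\dots\times h_d\mathbb Z$, where $h_i\in\{h,2h\}$. Fix an index $j$ and a number $p\in[0,1/2]$, with $p=0$ unless $h_j=2h$. The state space is $S=\Omega\times\{+,-\}$, which is finite modulo the periods. The state $(z,+)$ is located at $z$, and $(z,-)$ at $z-2phe_j$. Distances, balls $B_r(x)$, affine functions and coefficients all refer to these locations.

Write $f^\pm$ for the restrictions of $f$ to the two copies of $\Omega$. Let $T$ be translation by $2he_j$, and put

$$m=1-p+pT,\qquad m^*=1-p+pT^{-1},\qquad \gamma=\nu/4h^2,$$

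$$(Nf)^+=\gamma(mf^--f^+),\qquad (Nf)^-=\gamma(m^*f^+-f^-).$$

The generator $N$ is symmetric, commutes with the translations of $\Omega$, and annihilates affine functions. Let $D_if=(f(\cdot+h_ie_i)-f)/h_i$, taken within each copy, and let $D^n$ denote any product of $n$ of the $D_i$.

A game on $S$ with costs $k$ is *admissible* if the players' generators have the form

$$L^\alpha=\sum_\ell\omega_\ell\,a_\ell(\cdot,\alpha)Q_\ell+\beta_\alpha N,$$

with at most $K$ terms, constant weights $\omega_\ell\in[0,1]$, and coefficients as in (B-1). Each $Q_\ell$ is the identity, or a central first or second difference quotient within the copies, with step at most $Kh$. Its *order* $o(\ell)$ is accordingly 0, 1 or 2. It is required that:

- the identity has weight 1 and coefficient at most $-\nu$;
- the coefficients of order 2 are at least $1/K$;
- each first difference is accompanied by a second difference with the same step and weight;
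- for each $i$, the second difference with step $h_ie_i$ occurs with weight at least $1/2$.

The jump rates of any two of the $L^\alpha$ are then within a factor $K$ of each other.

By [1], the game has a value $C$, and $|C|\le K$. Choose optimal actions $u_x,v_x$ at each state. Let $q(x,y)$ and $c(x)$ be the resulting total jump and capture rates, and define

$$Lf(x)=\sum_yq(x,y)(f(y)-f(x)),\qquad |\nabla f|(x)=h\sum_yq(x,y)|f(y)-f(x)|.$$

Put $G=(c-L)^{-1}$. Thus $Gf$ is the expected integral of $f$ until capture under optimal play, and

$$GLf=-f+G(cf).\tag{3}$$

Let

$$w=\max_v[L^vC+k(\cdot,v)]=-\min_u[L^uC+k(\cdot,u)].$$

The losses from using the actions of the state $x$ at other states are

$$g_1^x=w-L^{v_x}C-k(\cdot,v_x),\qquad g_2^x=w+L^{u_x}C+k(\cdot,u_x).$$

Both are nonnegative and vanish at $x$. Put $g^x=\beta g_1^x+(1-\beta)g_2^x$, $\psi_\ell=Q_\ell C$, and

$$\rho(x)=\sum_yq(x,y)g^x(y),\qquad \Psi=\sum\omega_\ell|\psi_\ell|,\qquad E=1+\Psi+\sum\omega_\ell|\nabla\psi_\ell|,\qquad R=\rho+E.$$

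The terms containing $N$ cancel in $g^x$, so that

$$g^x=w-\sum\omega_\ell[\beta a_\ell(\cdot,v_x)-(1-\beta)a_\ell(\cdot,u_x)]\psi_\ell-\beta k(\cdot,v_x)+(1-\beta)k(\cdot,u_x).\tag{4}$$

Hence $w$, $g^x$ and $NC$ are $O(1+\Psi)$. Also $R\le Kh^{-4}$.

For a fixed $x$, define the frozen principal parts

$$\mathcal A=\sum_{o(\ell)=2}\omega_\ell a_\ell(x,v_x)Q_\ell+(1-\beta)N,\qquad \mathcal B=\sum_{o(\ell)=2}\omega_\ell a_\ell(x,u_x)Q_\ell+\beta N.$$

They are symmetric, commute, and annihilate affine functions. Finally, $\langle f\rangle_r$ denotes the average of $f$ over $B_r=B_r(x)$.

**Lemma 1.** *Let $Kh\le r\le1/K$. There is an $\epsilon>0$, depending on the same data as $K$, for which the following hold.*

*A. If $f\ge0$ and $Lf\le0$ in $B_{Kr}$, then $f>tf(x)$ on at most a fraction $Kt^{-\epsilon}$ of $B_r$.*

*B. If $Lf\ge-b$ in $B_{Kr}$, where $b\ge0$ is constant, then $f\le K\langle\max(f,0)\rangle_{Kr}+Kr^2b$ in $B_r$.*

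*C. Let $f_1,f_2>0$ and $\mathcal Bf_1+\mathcal Af_2=0$ in $B_{2r}$. If $F\subset B_r$ contains a fraction $\eta$ of the states of $B_r$, then*
$$\sum_F(f_1+f_2)\le K\eta^{1/d}\sum_{B_{2r}}(f_1+f_2).$$

*D. For $\mu\ge h^2$, let*
$$\phi(t)=|t|+\Lambda^{-1}[(\mu+|t|)\log(1+|t|/\mu)-|t|],\qquad\phi'(0)=0.$$
*Then $|t|\le\phi(t)\le8|t|$ and $|\phi'(t)|\le8$ for $|t|\le h^{-4}$. For $0<\tau\le1/(4h\Lambda)$,*
$$L\phi(f)\ge\phi'(f)Lf+\tau|\nabla f|-K\tau^2\Lambda(\mu+|f|).$$

**Proof.** A and B are the weak Harnack inequality and the local maximum principle of Kuo and Trudinger [14]. These hold for a jump generator on a mesh under the following conditions:

- mesh points are at least $h/K$ apart, and every ball of radius $Kh$ contains one;
- jumps have length at most $Kh$ and rate at most $Kh^{-2}$;
- the drift is bounded and the covariance is uniformly positive definite;
- points at distance $th$ are joined by at most $K(1+t)$ jumps, each of rate at least $h^{-2}/K$.

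The first condition can fail on $S$ when $p$ is small. So add a coordinate $nh$, $n\in\mathbb Z$, and put the copy $+$ at the even levels and the copy $-$ at the odd levels. Let each jump of $N$ move one level up or down with equal probability. All the conditions now hold, and A and B follow on applying [14] to functions of period 2 in $n$.

For C, put $\mathcal M=(f_1\mathcal B+f_2\mathcal A)/(f_1+f_2)$. Solve $\mathcal M\zeta=-1_F$ in $B_{2r}$, with $\zeta=0$ outside, and let $\zeta_0=\max\zeta$. For any slope of length at most $\zeta_0/10r$, the lowest affine function with that slope lying above $\zeta$ on $B_{3r}$ touches $\zeta$ in $B_{2r}$. At such a point $N\zeta$ and all the second differences are nonpositive. Those along the axes are therefore at least $-K1_F$, which confines the slope to a box of side $Kh1_F$. Hence $(\zeta_0/r)^d\le Kh^d\#F$, so that $\zeta_0\le Kr^2\eta^{1/d}$.

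Let $\xi$ be a smooth cutoff, equal to 1 on $B_r$ and to 0 outside $B_{3r/2}$. The function $\zeta'=\min(\zeta+\zeta_0,3\zeta_0\xi)$ is supported in $B_{3r/2}$, and $\mathcal M\zeta'\le-1_F+K\zeta_0/r^2$. By symmetry, $\sum(f_1+f_2)\mathcal M\zeta'=0$. This gives C.

The first assertions of D are immediate. Since $\phi''\ge1/(\Lambda(\mu+|t|))$,

$$\phi(t+s)-\phi(t)-\phi'(t)s\ge\frac{s^2}{2\Lambda(\mu+|t|+|s|)}\ge\tau h|s|-\tau^2h^2\Lambda(\mu+|t|).$$

The last inequality is checked separately for $|s|\ge\mu+|t|$ and for $|s|<\mu+|t|$. Now sum against $q$. Q.E.D.

Below, "near $x$" means within a fixed multiple of $h$ from $x$.

**Theorem 1.** *For each admissible game, the mean of $\Psi$ over a period is at most $K\Lambda^2$. There is a periodic function $M\ge R$ such that*

$$GM\le\Lambda^K(1+\Psi),\tag{5}$$

*and such that, near each state $x$,*

$$|D^nC|+|N\psi_\ell|+h^{-2}g^x\le K\Lambda M(x)\qquad(0\le n\le4,\ \text{all }\ell).\tag{6}$$

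*If, at each $x$, some pair $u,v$ satisfies $\beta a_\ell(x,v)=(1-\beta)a_\ell(x,u)$ for all $\ell$ of order 2, then $\Psi\le K\Lambda^2$ everywhere.*

**Proof.** 1°. Let $H$ be one of the operators $L^\alpha$ or $\omega_\ell Q_\ell$, and let $a$ be a coefficient. The off-diagonal entries of $H$ are $O(q(x,y))$, and $\sum_yH(x,y)(a(y)-a(x))=O(1)$. Therefore

$$H(af)=aHf+O(|f|+|\nabla f|).$$

Any two such operators commute once their coefficients are frozen. So their commutator, applied to $C$, is $O(E)$.

Fix $x$, and drop it from the symbols $u_x,v_x,g^x,g_i^x$. By the definitions of $g_1$ and $g_2$,

$$(L^u+L^v)w=L^ug_1+L^vg_2+[L^u,L^v]C+L^uk(\cdot,v)-L^vk(\cdot,u),$$

$$(L^u+L^v)C=g_2-g_1-k(\cdot,u)-k(\cdot,v).\tag{7}$$

Since the $g_i$ are nonnegative and vanish at $x$, the quantity $(L^ug_1+L^vg_2)(x)$ is within a factor $K$ of $\rho(x)$. This is where separation is used. Evaluating the first identity at $x$, and applying $\omega_\ell Q_\ell$ to the second, gives

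$$\rho/K-KE\le Lw\le KR,\qquad \omega_\ell|L\psi_\ell|\le Kh^{2-o(\ell)}\rho+KE.\tag{8}$$

These hold at every state. By (4), it follows that

$$|Lg^x(y)|\le KR(y)\quad\text{for all }x,y.\tag{9}$$

2°. Put $\lambda_\ell=\lambda$ if $o(\ell)=2$, and $\lambda_\ell=1/\lambda$ otherwise. Here $\lambda$ is a small constant, with $1/\lambda\ge1+\sup|a_\ell|$. By (8), it can be chosen so that, for small $h$,

$$Lw-16\sum\lambda_\ell\omega_\ell|L\psi_\ell|\ge\rho/K-KE.\tag{10}$$

Let $Y=w+\sum\lambda_\ell\omega_\ell\phi(\psi_\ell)$, with $\mu=1$. By (10) and Lemma 1(D), with $\tau$ a large constant, $LY\ge R/K-K\Lambda(1+\Psi)$. Then (3) yields

$$Y+GR/K\le K\Lambda\,G(1+\Psi).\tag{11}$$

It remains to estimate $G\Psi$. The identity $G(c-L)=I$ shows that the kernel of $G$ satisfies $G(x,y)\le KG(x,y\pm h_ie_i)$. So translating a nonnegative $f$ by one step changes $Gf$ by at most a factor $K$. Apply (3) to $C^2$. Since $LC$ is bounded, this gives $G|D_iC|^2\le K$. Consequently

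$$G\Psi\le K+K\sum_iG|\nabla D_iC|.$$

Applying $D_i$ to (7) gives

$$|LD_iC|\le K[1+h\rho+|D_iC|+\Psi(\cdot+h_ie_i)].$$

Now use (3) and Lemma 1(D) for $\phi(D_iC)$:

$$\tau\,G|\nabla D_iC|\le K\tau^2\Lambda+KhG\rho+KG\Psi.$$

With $\tau$ a large constant, it follows that $G\Psi\le K\Lambda+KhG\rho$. Substitution in (11) gives

$$w+\sum\lambda_\ell\omega_\ell|\psi_\ell|+GR/K\le K\Lambda^2.\tag{12}$$

In particular, $GR\le K(\Lambda^2+\Psi)$.

3°. For any fixed $v$, $w\ge L^vC-K$. The mean of $L^vC$ is $O(1)$, by summation by parts. So (12) bounds the mean of $\Psi$.

Under the last hypothesis of the theorem, use instead $w\ge\beta L^vC-(1-\beta)L^uC-K$. The terms of order 2 and those containing $N$ cancel. By the choice of $\lambda$, the remaining terms are absorbed in (12), and $\Psi\le K\Lambda^2$.

4°. Fix $x$, write $|y|$ for the distance from $y$ to $x$, and put $r_0=\Lambda^{-2}$. Let $l_\ell$ be the affine function which agrees with $\psi_\ell$ at $x$ and at the $x+h_ie_i$. Put $\tilde\psi_\ell=\psi_\ell-l_\ell$. The value at $x$ and the slope of $\omega_\ell l_\ell$ are $O(R(x))$.

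Expand the coefficients to first order about $x$, and use (4). This gives affine functions $l,l',l''$, with values at $x$ and slopes $O(R(x))$, such that

$$w=l+\tilde w,\qquad L^vC+k(\cdot,v)=\mathcal AC+l'+\varepsilon',\qquad L^uC+k(\cdot,u)=\mathcal BC+l''+\varepsilon''.$$

For $|y|\le1$, the remainders satisfy

$$|\tilde w|\le g+K\sum\omega_\ell|\tilde\psi_\ell|+KR(x)|y|^2,\tag{13}$$

$$|\varepsilon'|,|\varepsilon''|\le K|y|\sum_{o(\ell)=2}\omega_\ell|\tilde\psi_\ell|+\sum_{o(\ell)<2}\lambda_\ell\omega_\ell|\tilde\psi_\ell|+KR(x)|y|^2.\tag{14}$$

Define

$$\sigma=(\mathcal A+\mathcal B)C+l'+l''=g_2-g_1-\varepsilon'-\varepsilon'',\tag{15}$$

$$M=M(x)=r_0^{-4}R(x)+\sup_{r\ge h}r^{-2}\langle|\sigma|+g\rangle_r.$$

This is finite, since $g$ is bounded and $\sigma$ grows at most linearly. Put $\theta_\ell=\Lambda$ if $o(\ell)=2$, and $\theta_\ell=r_0$ otherwise. It will be shown that (6) holds, and that

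$$\langle|\tilde\psi_\ell|\rangle_r\le K\theta_\ell r^2M\qquad(h\le r\le Kr_0).\tag{16}$$

Let $P_t=e^{t(\mathcal A+\mathcal B)}$ and $s=h+\sqrt t$. For $n\le4$,

$$|D^nP_t(y,y')|\le Kh^ds^{-d-n}(1+|y-y'|/s)^{-d-6}.\tag{17}$$

Indeed, $\mathcal A+\mathcal B-N$ is a constant coefficient generator on $\Omega$, whose symbol is at most $-|\xi|^2/K$ on the centered dual cell. Fourier inversion and integration by parts give (17) for its semigroup. The commuting factor $e^{tN}$ preserves the bound, because it is a symmetric Markov kernel whose $n$th moments are $O(s^n)$.

By (15),

$$C=P_{r_0^2}C+r_0^2(l'+l'')-\int_0^{r_0^2}P_t\sigma\,dt.\tag{18}$$

The $n$th differences of the first term are $O(r_0^{-n})$. For $s\le Kr$, (17) and the definition of $M$ give

$$|D^nP_t\sigma|\le Ks^{2-n}M\ \text{ in }B_{Ks},\qquad \langle|D^nP_t\sigma|\rangle_r\le Ks^{-n}r^2M.\tag{19}$$

Integrating in $t$ shows that, near $x$, $|D^nC|\le K\Lambda M$ and $|D^2\psi_\ell|\le K\theta_\ell M$. Also $|\sigma|+g\le Kh^2M$ there. Applying $Q_\ell$ to (15) now gives $|N\psi_\ell|\le K\theta_\ell M$ near $x$. This proves (6).

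For (16), apply $Q_\ell$ to (18), and separate off the part of the integral where $t<r^2$. By (19), this part has mean absolute value $O(\theta_\ell r^2M)$ on $B_r$. Near $x$, its values are $O(\theta_\ell r^2M)$ and its first differences are $O(\theta_\ell rM)$. The rest has second differences $O(\theta_\ell M)$ throughout $B_{Kr}$. Thus (16) holds on each copy, provided that an affine interpolant formed near $x$ on that same copy is subtracted.

The two interpolants are close. Near $x$, $N\psi_\ell$ is $\pm\gamma$ times their difference, up to $O(\theta_\ell M)$. So this affine difference is $O(\theta_\ell h^2M)$ near $x$, and hence $O(\theta_\ell hrM)$ on $B_r$. This proves (16).

5°. Let $Kh\le r\le r_0$ and $\mu=\Lambda r^2M$. Put $\chi=1+|y|^2/r_0$ and

$$\tilde Y=\tilde w+\chi\sum\lambda_\ell\omega_\ell\phi(\tilde\psi_\ell).$$

In $B_{Kr}$, one has $1\le\chi\le2$ and $L\chi\ge\Lambda^2/K$, and $\chi$ is $K$-Lipschitz. Hence

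$$L(\chi\phi(\tilde\psi_\ell))\ge\chi L\phi(\tilde\psi_\ell)+\Lambda^2|\tilde\psi_\ell|/K-K|\nabla\tilde\psi_\ell|.$$

Subtracting the affine functions changes the terms of (10) by $O(R(x))$. So (10) and Lemma 1(D), with $\tau$ a large constant, give

$$L\tilde Y\ge(\Lambda^2/K-K\Lambda)\sum\omega_\ell|\tilde\psi_\ell|-K\Lambda\mu-KR(x)\ge-K\mu/r^2.$$

By (13) and (16), $\langle|\tilde Y|\rangle_{Kr}\le K\mu$. Lemma 1(B) then gives $\tilde Y\le K\mu$ in $B_{2r}$. By (14),

$$\tilde w+\max(|\varepsilon'|,|\varepsilon''|)\le K\mu\quad\text{in }B_{2r}.$$

For a large constant $K_1$, define

$$f_1=K_1\mu+l-l'-\mathcal AC=K_1\mu-\tilde w+\varepsilon'+g_1,$$

$$f_2=K_1\mu+l+l''+\mathcal BC=K_1\mu-\tilde w-\varepsilon''+g_2.$$

Then $f_i>g_i$ in $B_{2r}$, and $\langle f_i\rangle_{2r}\le K\mu$. Since $\mathcal A$ and $\mathcal B$ commute, $\mathcal Bf_1+\mathcal Af_2=0$. By Lemma 1(C), if $F$ is a fraction $\eta$ of $B_r$, then

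$$\langle g1_F\rangle_r\le K\eta^{1/d}\Lambda r^2M.\tag{20}$$

6°. Let $J(y)$ be the expected integral of $R$ along the chain with generator $L$, started at $y$ and stopped on leaving $B_{Kr}(x)$. Write $J_r(x)=J(x)$. By (9), $g+KJ$ is a nonnegative supersolution in that ball, and its value at $x$ is $KJ_r(x)$. Apply Lemma 1(A) with $t=\Lambda^{2d/\epsilon}$, and use (20) on the exceptional set. The result is

$$\langle g\rangle_r\le\Lambda^KJ_r(x)+Kr^2M/\Lambda.$$

For $r\le r_0$, (14)–(16) give

$$\langle|\sigma|\rangle_r\le K\langle g\rangle_r+Kr^2M/\Lambda.$$

For $r\ge r_0$, use $|\sigma|+g\le K\Psi+KR(x)(1+|y|)$ and the bound on the mean of $\Psi$. They give $r^{-2}\langle|\sigma|+g\rangle_r\le\Lambda^KR(x)$.

Every radius in $[h,r_0]$ is within a factor $K$ of a radius $2^{-n}r_0\ge Kh$ which is at least as large. The terms $KM/\Lambda$ can be absorbed, and so

$$M\le\Lambda^K\Big(R+\sum_rr^{-2}J_r\Big),\tag{21}$$

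where the sum is over these $O(\Lambda)$ dyadic radii.

The exit time from $B_{Kr}$ has mean at most $Kr^2$ from every starting point, since $L|y|^2\ge1/K$ there. It therefore exceeds $t_r=\Lambda^2r^2\le1$ with probability at most $Ke^{-\Lambda^2/K}$. Since $1\le R\le Kh^{-4}$, it follows that

$$J_r\le K\int_0^{t_r}e^{t(L-c)}R\,dt.$$

But $Ge^{t(L-c)}R\le GR$. Hence $GJ_r\le K\Lambda^2r^2GR$, and (5) follows from (21) and (12). Q.E.D.

**Theorem 2.** *Assume (B-1) and (B-2). For all small $h$,*

$$\int_{[0,1]^d}|C^h-\bar C|\,dx\le Kh^2\log^K(1/h).\tag{22}$$

*If (B-3) also holds, then*

$$\sup|C^h-\bar C|\le Kh^2\log^K(1/h).\tag{23}$$

*The exponent 2 cannot be increased in either bound.*

**Proof.** 1°. Fix a point $x_0$. The games of mesh $2h$ and $h$ through $x_0$ will be joined by $d+1$ arcs of admissible games. A convex combination of the two schemes would not do, because the fine grid becomes disconnected at the coarse end. Instead, two strongly coupled copies of the grid are slid apart.

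On the $j$th arc, $1\le j\le d$, let $h_i=h$ for $i<j$ and $h_i=2h$ for $i\ge j$. Let $p$ run from 0 to $1/2$, and put $s(p)=\nu p(1-p)/2$ and

$$L^\alpha=\mathcal L_{2h}^\alpha+\beta_\alpha\Big[\frac\nu8\sum_{i<j}(\Delta_{e_i}^h-\Delta_{e_i}^{2h})+N-s(p)\Delta_{e_j}^{2h}\Big].$$

At $p=0$ the copies coincide and have the same value, and $N$ has no effect on it. At $p=1/2$ they interlace to form the next grid. There $N=(\nu/8)\Delta_{e_j}^h$ and $s=\nu/8$. So the value at $(x_0,+)$ starts from $C^{2h}(x_0)$, and it is the same at the end of each arc as at the beginning of the next.

On the last arc, let $h_i=h$ for all $i$ and $p=0$. Let $t$ run from 0 to 1, and put

$$L^\alpha=(1-t)\Big[\mathcal L_{2h}^\alpha+\beta_\alpha\frac\nu8\sum_i(\Delta_{e_i}^h-\Delta_{e_i}^{2h})\Big]+t\mathcal L_h^\alpha+\beta_\alpha N.$$

The final value is $C^h(x_0)$. All these games are admissible. Under (B-3), they all satisfy the last hypothesis of Theorem 1.

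On each arc, $C$ and $w$ are Lipschitz in the parameter. Denote derivatives by a dot. Wherever these exist, the optimal actions may be held fixed when differentiating the equation at a state $x$. This is because the losses $g_i^x(x)$, formed with those fixed actions, are nonnegative functions of the parameter which vanish at the value considered.

It will be shown that, for almost every value of the parameter,

$$|\dot C(x_0,+)|\le Kh^2\Lambda\,GM(x_0,+).\tag{24}$$

2°. On the last arc, $(c-L)\dot C$ is the difference of two central schemes applied to $C$. It is $h^2$ times a bounded combination of nearby third and fourth differences of $C$. So (24) follows from (6).

3°. Consider the $j$th arc. Put $\delta=T-2+T^{-1}$ and $p'=\tfrac12-p$, so that $\dot s\Delta_{e_j}^{2h}=\gamma p'\delta$. At a given state, let $a_\ell$ and $k$ denote the sums of the two players' data for the optimal actions at that state. Put

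$$X=2h\Big(\sum\omega_\ell(\partial_ja_\ell)\psi_\ell+\partial_jk\Big).$$

Differentiation of the equation gives

$$\begin{aligned}[(L-c)\dot C]^+&=-\gamma(T-1)C^-+\gamma p'\delta C^+,\\ [(L-c)\dot C]^-&=-\gamma(T^{-1}-1)C^++\gamma p'\delta C^-+X.\end{aligned}\tag{25}$$

The large terms here merely reflect the motion of the copy $-$. To remove them, put

$$\kappa=\tfrac12[1-p(1-p)\delta](T-T^{-1}),\qquad W^+=0,\quad W^-=\kappa C^-.$$

The operator $\kappa$ annihilates constants and agrees with $2h\partial_j$ on affine functions. By (B-1) and (6),

$$\kappa(a_\ell\psi_\ell)=a_\ell\kappa\psi_\ell+2h(\partial_ja_\ell)\psi_\ell+O(h^2\Lambda M),$$

$$\kappa k=2h\partial_jk+O(h^2),\qquad \kappa(g_2-g_1)=O(h^2\Lambda M).$$

Hence, on applying $\kappa$ to (7) on the copy $-$,

$$[(L-c)W]^-=-\gamma m^*\kappa C^+-X+O(h^2\Lambda M).$$

Also $[(L-c)W]^+=\gamma m\kappa C^-$.

Next, note that

$$mm^*=1+p(1-p)\delta,\qquad (T-1)m^*=\tfrac12(T-T^{-1})+p'\delta.$$

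Multiplying the second identity by $m[1-p(1-p)\delta]$ gives

$$T-1-m\kappa=p'm\delta+\delta^2Z(T),$$

where $Z$ is a Laurent polynomial with bounded degree and coefficients. Replacing $T$ by $T^{-1}$ changes $m$ to $m^*$ and $\kappa$ to $-\kappa$. Adding the expressions for $(L-c)W$ to (25) therefore gives, on both copies,

$$(L-c)(\dot C+W)=-p'\delta NC-\gamma\delta^2Z(T^{\pm1})C^\mp+O(h^2\Lambda M).$$

Now $\delta NC=4h^2N\Delta_{e_j}^{2h}C$, and $\gamma\delta^2C$ is $O(h^2)$ times a fourth difference quotient. By (6), the whole right side is $O(h^2\Lambda M)$. Since $W^+=0$, (24) follows.

4°. By (24) and (5),

$$|C^h(x_0)-C^{2h}(x_0)|\le h^2\Lambda^K\sum_{\text{arcs}}\int(1+\Psi(x_0,+)),$$

each integral being taken over the parameter of the arc. For a fixed parameter, points $x_0$ on the same grid give the same game. So, by Theorem 1, the integral of $\Psi(x_0,+)$ over $x_0\in[0,1]^d$ is at most $K\Lambda^2$. Under (B-3), that bound holds for every $x_0$.

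Thus $C^h-C^{2h}=O(h^2\Lambda^K)$ in $L^1$, and uniformly under (B-3). The scheme (2) is monotone, stable and consistent, and (1) has a comparison principle [4]. Hence $C^h\to\bar C$ uniformly [3]. Summing over the meshes $h/2,h/4,\dots$ gives (22) and (23).

5°. Give each player a single action, with generator $\tfrac12(\sum\partial_i^2-1)$ and cost $\tfrac12\cos2\pi x_1$. Then (B-1)–(B-3) hold, and

$$\bar C=\frac{\cos2\pi x_1}{1+4\pi^2},\qquad C^h=\frac{\cos2\pi x_1}{1+4h^{-2}\sin^2\pi h}.$$

The difference has exact order $h^2$ in both norms. Q.E.D.

**Corollary 1.** *Assume (B-1) and (B-2). The uniform bound (23) holds if one of the players has no influence on the covariance. In particular, it holds for control problems. It also holds if the players add noise to a common uncontrolled noise, with coefficients as in (B-1) and (B-2), and each has an action which adds none.*

**Proof.** Equations (1) and (2) are unchanged when a term independent of the actions is moved from one player to the other.

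In the first case, let the total coefficients be $A_e(x,v)$, say. Fix $v_0$. Give the pursuer the coefficients $\beta A_e(x,v_0)$, and the evader the remainder. For small $\beta$, (B-2) holds with a smaller $\nu$, and (B-3) holds with $v=v_0$.

In the second case, divide the common noise equally and take $\beta=1/2$. Q.E.D.

**Corollary 2.** *Assume (B-1) and (B-2), and let $\Delta t$ be a sufficiently small fixed multiple of $h^2$. Define $C_0=0$ and*

$$C_{n+1}=C_n+\Delta t\min_u\max_v[(\mathcal L_h^u+\mathcal L_h^v)C_n+k(\cdot,u)+k(\cdot,v)].$$

*If $n\ge\log(1/h)/(\nu\Delta t)$, then (22) holds with $C_n$ in place of $C^h$. Under (B-3), so does (23).*

**Proof.** This is the recursion of [1]. It contracts the supremum norm by the factor $1-2\nu\Delta t$, and its fixed point is $C^h$. Hence $|C_n-C^h|\le Kh^2$. Q.E.D.
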